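# Optimal Estimation of Curved Community Boundaries in Geometric Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown surface splits $N$ uniform points of $[0,1]^d$ into two communities. Points are joined up to distance $R_N$ within a community and up to distance $R_N'$ across communities, and the surface is to be estimated from the points and the graph. Ameen and Maitra found the consistency threshold, and an upper bound on the error, for a vertical line in the square and radii at most $1/4$. We find the threshold for flat and for Hölder-smooth boundaries, in every dimension $d\ge2$ and for all radii. It involves a critical value of the smaller radius, equal to $\sqrt5/2$ for a vertical line, which answers their open question. Away from the critical value, we determine the minimax rate up to a constant factor and show that any boundary compatible with the data attains it. We also treat noisy edges. There the threshold is different, and for sufficiently smooth boundaries the risk jumps at the threshold from order one to the noiseless rate.

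## 1 Introduction

We consider a spatial network whose two communities lie on the two sides of an unknown surface. Fix $d\ge2$, and put $k=d-1$ and $S=[0,1]^d$. Points of $S$ are written $x=(y,z)$ with $y\in[0,1]^k$. For $N\ge2$, let $X_1,\dots,X_N$ be independent and uniform on $S$.

A *boundary* is a function $f:[0,1]^k\to[0,1]$. The point $(y,z)$ is *below* $f$ if $z<f(y)$, and *above* $f$ otherwise. We say that $f$ *separates* two points if one is below it and the other is above it. Given radii $R_N,R_N'\in[0,\sqrt d]$, the edge indicators are
$$
A_{ij}=\begin{cases}\mathbf 1\{\|X_i-X_j\|\le R_N'\},&\text{if } f \text{ separates } X_i \text{ and } X_j,\\ \mathbf 1\{\|X_i-X_j\|\le R_N\},&\text{otherwise.}\end{cases}
$$
We observe the locations and the edges, whose joint law is denoted by $\mathbb P_f$, and wish to recover $f$.

**Remark 1.1 (The flat planar model).** For $d=2$ and constant $f\equiv p$, this is the model of Ameen and Maitra [2], with the coordinates exchanged. Assuming $R_N,R_N'\le1/4$, they prove that $p$ can be estimated consistently if and only if $N^2|R_N^3-R_N'^3|\to\infty$. In that case their error exceeds $2M\big(N^{-1}+N^{-2}|R_N^2-R_N'^2|^{-1}\big)$ with probability at most $C_p/M+o(1)$.

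### 1.1 Objectives, Estimators and Main Results

Fix $\beta\ge1$, $L\ge1$ and $\eta\in(0,1/4]$. With $b=\lceil\beta\rceil-1$, define
$$
\|f\|_\beta=\max_{|\mu|\le b}\|\partial^\mu f\|_\infty+\max_{|\mu|=b}\sup_{y\ne y'}\frac{|\partial^\mu f(y)-\partial^\mu f(y')|}{\|y-y'\|^{\beta-b}},
$$
and let
$$
\mathcal F=\big\{f:[0,1]^k\to[\eta,1-\eta]\ :\ \|f\|_\beta\le L\big\}.
$$
We write $|D|$ for the Lebesgue measure of a set $D$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,\beta,L,\eta$ unless stated otherwise.

**Definition 1.2 (Consistency and risk).** An estimator $\tilde f_N$ is *consistent* on a class of boundaries if $\|\tilde f_N-f\|_{L^1}\to0$ in $\mathbb P_f$-probability for each $f$ in the class. The *minimax risk* is
$$
\mathcal R_N=\inf_{\tilde f_N}\sup_{f\in\mathcal F}\mathbb E_f\|\tilde f_N-f\|_{L^1}.
$$

Let $s=\min\{R_N,R_N'\}$ and $t=\max\{R_N,R_N'\}$. Let $a$ be the volume of the shell $\{u\in\mathbb R^d:s<\|u\|\le t\}$, and define the *effective sample size*
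$$
n=\frac{N^2a}{1+Na},\qquad\text{so that}\qquad\frac1n=\frac1N+\frac1{N^2a}.\tag{1.1}
$$

**Estimation algorithm.** As in [2], a pair of points is *informative* if its distance lies in $(s,t]$. The edge indicator of such a pair shows whether $f$ separates it. A boundary $g$ is *feasible* if it separates the same informative pairs of vertices as $f$.

Let $\hat f_N$ be any measurably chosen feasible element of $\mathcal F$, such as the first feasible term of a fixed uniformly dense sequence. For flat boundaries we use the estimator of [2], namely the average $\hat p_N$ of the infimum and the supremum of the feasible constants in $[0,1]$.

**Main results.** The first two theorems involve the condition
$$
N^2\big|R_N^{d+1}-R_N'^{\,d+1}\big|\to\infty.\tag{1.2}
$$

**Theorem 1.3 (Curved boundaries).**

(a) A consistent estimator on $\mathcal F$ exists if and only if (1.2) holds and $\limsup_N s\le\sqrt d/2$. In that case $\hat f_N$ is consistent.

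(b) If $s\le\sqrt d/2-\eta$, then
$$
\mathcal R_N\asymp\rho:=\min\Big\{1,\ n^{-\beta/(\beta+k)}+(nt)^{-\beta/k}\Big\}.
$$
The estimator $\hat f_N$ attains this rate. Moreover, for all $f\in\mathcal F$, $y\in[0,1]^k$ and $M>0$,
$$
\mathbb P_f\big(|\hat f_N(y)-f(y)|>M\rho\big)\le C\exp(-cM^{k/\beta}).\tag{1.3}
$$

**Theorem 1.4 (Flat boundaries).**

(a) A consistent estimator on the constants $p\in(0,1)$ exists if and only if (1.2) holds and $\limsup_N s\le\sqrt{d-3/4}$. In that case $\hat p_N$ is consistent.

(b) If $s\le\sqrt{d-3/4}-\eta$ and $0<\varepsilon\le1/6$, then, with suprema over $p\in[\eta,1-\eta]$,
$$
\tfrac14e^{-Cn\min\{\varepsilon,t\}}\le\inf_{\tilde p_N}\sup_p\mathbb P_p(|\tilde p_N-p|>\varepsilon)\le\sup_p\mathbb P_p(|\hat p_N-p|>\varepsilon)\le4e^{-cn\min\{\varepsilon,t\}}.
$$

For $d=2$, part (b) replaces the bound $C_p/M+o(1)$ of [2] by $4e^{-cM}$, and shows that the rate and the exponential tail are both optimal. It is asked in [2] whether estimation fails once the larger radius passes some value in $(1/4,\sqrt2)$. By part (a) it does not. The obstruction concerns the smaller radius, and its critical value is $\sqrt5/2$.

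We next allow noise. Let $\phi,\phi':[0,\infty)\to[0,1]$ be known measurable functions, which may depend on $N$. Given the locations, the edges are now independent. A pair at distance $r$ is joined with probability $\phi'(r)$ if $f$ separates it, and with probability $\phi(r)$ otherwise. With $0/0=0$, put
$$
\Delta=\phi'-\phi,\qquad h=\frac{\Delta^2}{\phi(1-\phi)+|\Delta|},\qquad a=\int_{\mathbb R^d}h(\|u\|)\,du,
$$
and define $n$ by (1.1). In the noiseless model $h=\mathbf 1_{(s,t]}$, so the two definitions of $a$ agree. The model is *noisy with range $t$* if, for a fixed $K\ge1$,
$$
\Delta=0\text{ on }(t,\infty),\qquad|\Delta|\le K\phi(1-\phi),\qquad\int_{\|u\|\ge t/K}h(\|u\|)\,du\ge\frac aK.\tag{1.4}
$$
In this setting, constants may also depend on $K$.

**Theorem 1.5 (Noisy edges).** Assume (1.4), $t\le\eta$ and $\beta>1$.

(a) If $\beta<k$, then $\mathcal R_N\asymp\min\big\{1,\ n^{-\beta/(\beta+k)}+(nt^2)^{-\beta/(k-\beta)}\big\}$.

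(b) If $\beta>k$, then $\mathcal R_N\asymp n^{-\beta/(\beta+k)}$ when $nt^{1+k/\beta}\ge C$, and $\mathcal R_N\asymp1$ when $nt^{1+k/\beta}\le c$.

(c) If $\beta=k$, then $\mathcal R_N\asymp n^{-1/2}$ when $nt^2\ge C$, and $\mathcal R_N\asymp1$ when $nt^2\log^2(1/t)\le c$.

For example, take $d=\beta=2$ and $R_N'=0$. Without noise, $\mathcal R_N\to0$ exactly when $R_N\gg N^{-2/3}$. Now delete each edge independently with probability $0.01$. The risk is then of order one for $R_N\le cN^{-4/7}$, and of order $N^{-4/7}$ at $R_N=CN^{-4/7}$.

### 1.2 Related literature

The closest work is [2], from which we take the model, the feasible set and the coupling used for converse statements. That paper proposes curved boundaries, higher dimensions and noise as open directions, and anticipates the scales $t^d-s^d$ and $t^{d+1}-s^{d+1}$. We know of no later work on this model. In geometric block models such as [1, 9], the labels are independent of the locations, so there is no boundary to estimate.

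Both terms of $\rho$ have classical counterparts. The first is the rate for estimating a smooth set from $n$ labelled points [11, 13]. The second is the rate for recovering a smooth function from its exact values at $nt$ random points [12]. Waida and Kanamori [15] learn smooth boundaries from independent labelled pairs. Our pairs share vertices and may have vanishing length, and the latter feature creates the thresholds.

For $d=2$, the exponent in Theorem 1.5(b) corresponds to the one found by Arias-Castro, Donoho and Huo [4] for detecting a curve in a point cloud; see [5] for higher dimensions. Our noisy lower bound uses the idea of hiding a signal along an unpredictable random object [3, 6], and bounds overlaps in the manner of Berman's local nondeterminism [7]. The soft truncation in Lemma 3.1 is modelled on Catoni's mean estimator [8].

## 2 Preliminaries: Geometric estimates

If $a=0$, the law of the data does not depend on $f$, so we assume $a>0$ in all estimates.

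Every $g\in\mathcal F$ is $\Lambda$-Lipschitz with $\Lambda=\sqrt kL$. Hence the *height* $z-g(y)$ is a $2\Lambda$-Lipschitz function of $x=(y,z)$. Call $u=(v,\zeta)\in\mathbb R^k\times\mathbb R$ *steep* if $\zeta\ge2\Lambda\|v\|$. Then $\zeta\ge\|u\|/2$, and
$$
\text{from }x\text{ to }x+u,\text{ the height increases by an amount in }\big[\tfrac14\|u\|,\tfrac32\|u\|\big].\tag{2.1}
$$
For every $y\in[0,1]^k$ and $r\le1/2$, a fraction at least $c_1>0$ of the sphere $\|u\|=r$ consists of steep vectors with $y+v\in[0,1]^k$. To see this, restrict $v$ to an orthant pointing towards the centre of the cube.

For a cube $Q\subset[0,1]^k$, write $\|g\|_Q=\sup_Q|g|$.

**Lemma 2.1 (Hölder functions on a cube).** Let $f\in\mathcal F$, and let $Q$ have side $\ell$.

(i) For each $\gamma\in(0,1)$ there is $C_\gamma\ge1$ such that every $g\in\mathcal F$ with $\|g-f\|_Q\ge C_\gamma\ell^\beta$ satisfies
$$
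\big|\{y\in Q:|g(y)-f(y)|\le4\ell^\beta\}\big|\le\gamma|Q|.
$$

(ii) Let $B\ge1$ and $0<\varepsilon\le\ell^\beta$. Any subset of $\{g\in\mathcal F:\|g-f\|_Q\le B\ell^\beta\}$ that is $\varepsilon$-separated in $\|\cdot\|_Q$ has at most $\exp(C_B\ell^k\varepsilon^{-k/\beta})$ elements.

*Proof.* Write $Q=y_0+\ell[0,1]^k$ and $G(y)=\ell^{-\beta}(g-f)(y_0+\ell y)$. If $P$ is the Taylor polynomial of $G$ of degree $b$ at the origin, then $\|G-P\|_\beta\le C$.

(i) Here $\|P\|_\infty\ge C_\gamma-C$ and $\{|G|\le4\}\subset\{|P|\le4+C\}$. Polynomials of degree at most $b$ and supremum norm one form a compact set, and each vanishes only on a null set. Hence $|\{|P|\le\tau\|P\|_\infty\}|\to0$ as $\tau\to0$, uniformly in $P\neq0$. It suffices to take $C_\gamma$ large.

(ii) Here $\|P\|_\infty\le B+C$, so $\|G\|_\beta$ is bounded in terms of $B$. By the Kolmogorov–Tikhomirov theorem [10], a subset of a fixed $\|\cdot\|_\beta$-ball that is $\delta$-separated in supremum norm has at most $\exp(C\delta^{-k/\beta})$ elements for $\delta\le1$. Take $\delta=\varepsilon\ell^{-\beta}$. ∎

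An informative pair gives only the relative position of its endpoints. The next lemma finds pairs that determine the community of an endpoint. Put $\delta_0=\eta/(32\Lambda\sqrt d)$, and define the *band*
$$
\mathcal B_f=\{(y,z):0<|z-f(y)|\le\delta_0t\}\subset S.
$$
For $x\in\mathcal B_f$, let $P(x)$ consist of the points $x'=(y',z')\in S$ that form an informative pair with $x$ and satisfy the following condition:

- if $t\le\eta$, then $f$ separates $x$ and $x'$, and one of $\pm(x'-x)$ is steep;
- if $t>\eta$, then $|z'-f(y')|>\delta_0$.

**Lemma 2.2 (Partners).** Let $s\le\sqrt d/2-\eta$, $f\in\mathcal F$ and $x\in\mathcal B_f$.

(i) $|P(x)|\ge ca$.

(ii) Let $g\in\mathcal F$, and if $t>\eta$ assume also that $\|g-f\|_\infty<\delta_0$. Suppose that for some $x'\in P(x)$, the pair $x,x'$ is separated by both of $f,g$ or by neither. Then $f$ and $g$ put $x$ on the same side.

*Proof. Case 1: $t\le\eta$.* By symmetry, assume that $x$ is below $f$. Let $u=(v,\zeta)$ be steep, with $\max\{s,t/2\}<\|u\|\le t$ and $y+v\in[0,1]^k$. These vectors have measure at least $c_1a/2$. We have $z+\zeta\le1-\eta+t\le1$, and by (2.1) the height of $x+u$ over $f$ is at least $t/8-\delta_0t>0$. This proves (i). By (2.1), any $g\in\mathcal F$ that separates a steep pair has the lower point below it, which proves (ii).

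*Case 2: $t>\eta$.* Part (ii) holds because $f$ and $g$ put $x'$ on the same side.

For (i), assume by symmetry that $z\le1/2$. Let $\bar y$ be the point of $[\delta_0,1-\delta_0]^k$ nearest to $y$. Consider the path that rises vertically from $(\bar y,z+\eta/4)$ to $(\bar y,1-\delta_0)$, and then runs horizontally to a corner of $[\delta_0,1-\delta_0]^d$ farthest from $x$. It starts within distance $\eta/2$ of $x$ and ends at distance at least $\sqrt d/2-\eta/2$. Its height over $f$ is everywhere at least
$$
\min\{\eta/4-\delta_0\sqrt d-\Lambda\sqrt k\,\delta_0,\ \eta-\delta_0\}\ge\eta/8.
$$
Thus each ball of radius $\delta_0$ centred on the path lies in $S$, at height at least $\eta/16>\delta_0$.

Every sphere about $x$ with radius in $(s,t]\cap[\eta/2,\sqrt d/2-\eta/2]$ meets the path, so it meets $P(x)$ in area at least $c$. This interval of radii has length at least $\min\{t-s,\eta/2\}\ge ca$. ∎

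The critical radii come from the following lemma.

**Lemma 2.3 (A distinguishing pair).** Let $f\ne g$. Assume either that $f,g\in\mathcal F$ and $0<r\le\sqrt d/2$, or that $f\equiv p\in(0,1)$, $g\equiv q\in[0,1]$ and $0<r\le\sqrt{d-3/4}$. Then there are two points of $(0,1)^d$, at distance $r$ and on neither graph, that are separated by exactly one of $f,g$.

*Proof.* If $p=1/2$ and $q\in\{0,1\}$, take two points on a main diagonal that are symmetric about the centre. We exclude this case from now on.

Let $G$ be the region strictly between the graphs. A pair off the graphs is separated by exactly one of $f,g$ if and only if exactly one of its points is in $G$.

There is a point $x_1\in(0,1)^d$, on one of the graphs and not on the other, whose farthest corner is at distance greater than $r$. In the curved case, any such point other than the centre of $S$ will do. In the flat case, one of the two levels is some $z\in(0,1)\setminus\{1/2\}$. Points at that level reach distances arbitrarily close to $\sqrt{k+\max\{z,1-z\}^2}>\sqrt{d-3/4}$ from a corner. Moving from $x_1$ towards its farthest corner, we find $u_0$ with $\|u_0\|=r$ and $x_1+u_0\in(0,1)^d$.

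Suppose the lemma fails. Choose $\tau>0$ so that the balls of radius $3\tau$ about $x_1$ and $x_1+u_0$ lie in $S$. Let $F$ be the convolution of $\mathbf 1_G$ with a smooth mollifier supported in the ball of radius $\tau$. Since the graphs are null sets,
$$
F(x)=F(x+u)\qquad\text{whenever }\|x-x_1\|<\tau,\quad\|u\|=r,\quad\|u-u_0\|<\tau.
$$
Differentiating in $x$ gives $\nabla F(x)=\nabla F(x+u)$. Differentiating in $u$ along the sphere shows that this vector is parallel to $u$. As $d\ge2$, the admissible vectors $u$ are not all parallel, so $\nabla F(x)=0$.

Letting the mollifier shrink, we find that $\mathbf 1_G$ is almost everywhere constant near $x_1$. This is false, since every neighbourhood of $x_1$ meets both $G$ and its complement in positive measure. ∎

## 3 Technical lemmas on concentration and localization

Sums over pairs can have heavy tails, because a cluster of vertices creates many pairs. We therefore truncate the contribution of each vertex.

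Put $N_0=\lfloor N/2\rfloor$. For $i\le N_0<j\le2N_0$, let $W_{ij}=W(X_i,X_j,A_{ij})$, where $W$ takes values in $[-1,1]$, and let $\bar W$ be their common mean. For $\delta\in(0,1)$, define
$$
B=\frac{24(1+Na)}{\delta},\qquad\xi_i=\frac1B\sum_jW_{ij},\qquad T=\frac B{N_0^2}\sum_i\tanh\xi_i.\tag{3.1}
$$

**Lemma 3.1 (Concentration).** In either model, suppose that
$$
\kappa(x,x'):=\big|\mathbb E[W_{ij}\mid X_i=x,X_j=x']\big|+\mathbb E[W_{ij}^2\mid X_i=x,X_j=x']
$$
satisfies $\kappa(x,x')\le2h(\|x-x'\|)$ and $\iint\kappa\le\nu$. Then
$$
\mathbb P(|T-\bar W|\ge\delta\nu)\le2\exp(-c\delta^2n\nu/a).
$$
In particular, in the noiseless model, every measurable set $E\subset S^2$ of informative pairs satisfies
$$
\mathbb P\big((X_i,X_j)\notin E\text{ for all }i\neq j\big)\le2e^{-cn|E|/a}.\tag{3.2}
$$

*Proof.* The function $\Phi(\xi)=e^{\tanh\xi}-1$ satisfies $\Phi(0)=0$, $\Phi'(0)=1$, $|\Phi'|\le3$ and $|\Phi''|\le6$. Given $X'=(X_j)_{N_0<j\le2N_0}$, the $\xi_i$ are independent and identically distributed. Hence
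$$
\mathbb E\big[e^{N_0^2T/B}\mid X'\big]\le e^F,\qquad F:=N_0\,\mathbb E[\Phi(\xi_1)\mid X'].
$$
The integral of $\kappa$ in either variable is at most $2a$. Conditioning on $X_1$ therefore gives $\mathbb E\xi_1^2\le N_0\nu(1+Na)/B^2$. Since $\Phi(\xi)\le\xi+3\xi^2$,
$$
\mathbb EF\le N_0^2\bar W/B+3N_0^2\nu(1+Na)/B^2.
$$

Define $F_j$ like $F$, but with $W_{1j}$ omitted from $\xi_1$, so that $F_j$ does not depend on $X_j$. Given all locations, $W_{1j}$ is independent of the other summands. Taylor's formula thus yields
$$
|F-F_j|\le G_j:=\frac{3N_0}B\int\kappa(x,X_j)\,dx\le\frac{3Na}B\le\frac18.
$$
Reveal the points of $X'$ one at a time. The martingale increment of $F$ at $X_j$ equals that of $F-F_j$. It is at most $1/4$ in absolute value, and its conditional variance is at most $\mathbb EG_j^2\le9N_0Na\nu/B^2$. The inequality $e^x\le1+x+x^2$ for $x\le1$ now gives $\log\mathbb Ee^{F-\mathbb EF}\le9N_0^2Na\nu/B^2$. Altogether,
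$$
\log\mathbb E\,e^{N_0^2(T-\bar W)/B}\le\frac{12N_0^2\nu(1+Na)}{B^2}=\frac{\delta N_0^2\nu}{2B}.
$$
Markov's inequality bounds the upper tail by $\exp(-\delta N_0^2\nu/(2B))$, which has the required form. Replacing $W$ by $-W$ bounds the lower tail.

For (3.2), take $W=\mathbf 1_E$, $\nu=2|E|$ and $\delta=1/2$. If no pair falls in $E$, then $T=0$. ∎

The next two lemmas concern the noiseless model.

**Lemma 3.2 (Rough localization at long range).** Let $r^*=\sqrt d/2$. For each $\delta>0$ there are $\tau,c_\delta,C_\delta>0$ such that, if $t>\eta$ and $s\le r^*+\tau$, then for all $f\in\mathcal F$,
$$
\mathbb P_f\big(\text{some feasible }g\in\mathcal F\text{ has }\|g-f\|_\infty\ge\delta\big)\le C_\delta e^{-c_\delta n}.
$$
The same holds for constants $f\in[\eta,1-\eta]$ and $g\in[0,1]$, with $r^*=\sqrt{d-3/4}$.

*Proof.* By the Arzelà–Ascoli theorem, the triples $(f,g,r)$ with $\|f-g\|_\infty\ge\delta$ and $\eta/2\le r\le r^*$ form a compact set. For each triple, take small balls $U,U'\subset S$ about the two points of Lemma 2.3. There is then $\tau'\in(0,\eta/4)$ with two properties:

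- if $\tilde f,\tilde g$ are uniformly within $\tau'$ of $f,g$, then exactly one of them separates each pair in $U\times U'$;
- the distance between independent uniform points of $U$ and $U'$ has a density bounded away from zero on $[r-3\tau',r+3\tau']$.

Cover the compact set by finitely many of these $\tau'$-neighbourhoods, and let $\tau$ be the smallest $\tau'$ used.

Put $\tilde r=\min\{\max\{s,\eta/2\},r^*\}$. The interval $(s,t]\cap[\tilde r,\tilde r+2\tau]$ has length at least $\min\{t-s,\tau\}\ge c_\delta a$. So for each member of the cover with $|r-\tilde r|<\tau'$, the informative pairs in $U\times U'$ have measure at least $c_\delta a$. By (3.2), all these sets contain a pair of vertices, except with probability $C_\delta e^{-c_\delta n}$.

If $\|g-f\|_\infty\ge\delta$, the triple $(f,g,\tilde r)$ belongs to one of these members of the cover. The corresponding pair of vertices shows that $g$ is not feasible. ∎

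Call a vertex $X_i\in\mathcal B_f$ *certified* if $P(X_i)$ contains a vertex.

**Lemma 3.3 (Certified vertices).** Let $s\le\sqrt d/2-\eta$ and $f\in\mathcal F$.

(i) A measurable set $D\subset\mathcal B_f$ contains a certified vertex with probability at least $1-2e^{-cn|D|}$.

(ii) With probability at least $1-Ce^{-cn}$, every feasible $g\in\mathcal F$ puts every certified vertex on its true side.

*Proof.* For (i), apply (3.2) to $\{(x,x'):x\in D,\ x'\in P(x)\}$ and use Lemma 2.2(i). Part (ii) follows from Lemma 2.2(ii), together with Lemma 3.2 for $\delta=\delta_0$ when $t>\eta$. ∎

The last lemma of this section limits what the data can distinguish.

**Lemma 3.4 (Two boundaries).** Let $f,g\in\mathcal F$. Let $D$ be the set of points between their graphs that are within vertical distance $2\Lambda t$ of one of the graphs, and assume $|D|\le1/2$.

(i) In the noiseless model, $f$ and $g$ produce the same data from the same locations with probability at least $\frac12e^{-10n|D|}$.

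(ii) In either model, if $n|D|\le1/32$, then $\mathrm{TV}(\mathbb P_f,\mathbb P_g)\le1/2$.

*Proof.* A pair whose edge has different laws under $f$ and $g$ has length at most $t$ and is separated by exactly one of them. Almost surely, it therefore joins $D$ to $S\setminus D$. We use the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$.

(i) If $Na\ge1/4$, then $n\ge N/5$, and $D$ contains no vertex with probability at least $e^{-2N|D|}$.

If $Na<1/4$, then $N^2a\le5n/4$. With probability at least $1/2$, at most $2N|D|$ vertices lie in $D$. Given these vertices, the others are independent and uniform on $S\setminus D$. Each forms an informative pair with a vertex of $D$ with probability at most $4N|D|a\le1/2$. So none does with probability at least $e^{-8N^2a|D|}$.

(ii) The total variation distance is at most $N|D|$, by the same coupling. Also,
$$
\big(\sqrt\phi-\sqrt{\phi'}\big)^2+\big(\sqrt{1-\phi}-\sqrt{1-\phi'}\big)^2\le\frac{\Delta^2}{\phi+\phi'}+\frac{\Delta^2}{2-\phi-\phi'}\le4h.
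$$
Total variation is at most the Hellinger distance, whose square is subadditive over product measures. Conditioning on the locations and using Jensen's inequality gives the second bound $2(N^2a|D|)^{1/2}$. Finally, $\min\{N,N^2a\}\le2n$. ∎

## 4 Proof of Theorems 1.3 and 1.4

We prove the error bounds first and then deduce the thresholds.

**Theorem 1.3(b), upper bound.** Let $\varepsilon=C_*\big(n^{-\beta/(\beta+k)}+(nt)^{-\beta/k}\big)$ for a large constant $C_*$, and let $w=\varepsilon^{1/\beta}$. Then
$$
nw^k\min\{\varepsilon,t\}\ge C_*^{k/\beta}.\tag{4.1}
$$
We may assume $\varepsilon\le1$, since otherwise $\rho\ge1/C_*$ and (1.3) is trivial. Let $C_1$ be the constant of Lemma 2.1(i) for $\gamma=1/2$. For a dyadic cube $Q$ of side $\ell\ge w$, put
$$
\mathcal A_Q=\{g\in\mathcal F:C_1\ell^\beta<\|g-f\|_Q\le C_1(2\ell)^\beta\}.
$$
By Lemma 2.1(ii), $\mathcal A_Q$ is covered by at most $e^{C(\ell/w)^k}$ balls of $\|\cdot\|_Q$-radius $\varepsilon$ with centres in $\mathcal A_Q$.

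For each centre $g$, we have $|g-f|>4\varepsilon$ on at least half of $Q$. Over this part of $Q$, let $D_g$ be the layer of thickness $\min\{\varepsilon,\delta_0t\}$ that adjoins the graph of $f$ on the side of $g$. Every function in the ball about $g$ puts all of $D_g$ on the wrong side, and $|D_g|\ge c\ell^k\min\{\varepsilon,t\}$. By Lemma 3.3(i) and (4.1), the probability that some $D_g$ contains no certified vertex is at most
$$
2\exp\big((C-cC_*^{k/\beta})(\ell/w)^k\big)\le e^{-(\ell/w)^k}.
$$
Outside this event and the exceptional event of Lemma 3.3(ii), no element of $\mathcal A_Q$ is feasible.

Fix $y$, a nested chain of dyadic cubes containing it, and a dyadic $\ell_0\in[w,1]$. Suppose that $g\in\mathcal F$ has $|g(y)-f(y)|>C_1\ell_0^\beta$. The largest cube $Q$ of the chain with $\|g-f\|_Q>C_1\ell^\beta$ has side $\ell\ge\ell_0$. It is not the unit cube, so maximality gives $g\in\mathcal A_Q$. Summing over the chain,
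$$
\mathbb P_f\big(\text{some feasible }g\in\mathcal F\text{ has }|g(y)-f(y)|>C_1\ell_0^\beta\big)\le Ce^{-(\ell_0/w)^k}+Ce^{-cn}.\tag{4.2}
$$
Since $w^{-k}\le n$, this proves (1.3) for $C\le M\le1/\rho$. For other $M$ the inequality is trivial. Integrating over $M$ and $y$ gives $\mathbb E_f\|\hat f_N-f\|_{L^1}\le C\rho$.

**Theorem 1.3(b), lower bound.** Fix a smooth $\psi\ge0$, not identically zero, with compact support in $(0,1)^k$. For an integer $m\ge1$ and a binary vector $\omega$ indexed by $\{0,\dots,m-1\}^k$, let
$$
f_\omega(y)=\tfrac12+c_0m^{-\beta}\sum_i\omega_i\psi(my-i).\tag{4.3}
$$
We choose $c_0$ so that $\|f_\omega-\frac12\|_\beta\le1/8$ for all $m$ and $\omega$.

If $\omega$ and $\omega'$ differ in one coordinate, the set $D$ of Lemma 3.4 has measure at most $Cm^{-k}\min\{m^{-\beta},t\}$. Take the least $m$ for which this is at most $1/(32n)$. Then $m^{-\beta}\ge c\rho$, and neighbouring vectors give laws within total variation distance $1/2$.

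Under this condition, Assouad's lemma [14, Theorem 2.12] states that every estimator of $\omega$ has worst-case expected Hamming error at least $m^k/4$. Each coordinate contributes $cm^{-\beta-k}$ to the $L^1$ distance. Passing from an estimator of $f$ to the nearest $f_\omega$, we obtain
$$
\mathcal R_N\ge c\rho.\tag{4.4}
$$
This argument holds in both models. ∎

**Theorem 1.4(b).** For the lower bound, apply Lemma 3.4(i) to the constants $\frac12\pm\frac32\varepsilon$, for which $|D|\le\min\{3\varepsilon,4\Lambda t\}$. When the two data sets coincide, an estimate cannot be within $\varepsilon$ of both constants.

For the upper bound, assume by symmetry that $p\le1/2$. The vector $e=(1,\dots,1,\frac12)$ has length $r^*=\sqrt{d-3/4}$. Put $t'=\min\{t,r^*-\eta/2\}$, so that $t'\ge ct$ and $t'^d-s^d\ge ca$. Let $U$ be the set of vectors with length in $(\max\{s,t'/2\},t']$ whose angle with $e$ is at most a small constant. Then $|U|\ge ca$, and for some constant $c'>0$ every $u=(v,\zeta)\in U$ satisfies
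$$
\|v\|_\infty\le1-c',\qquad c't\le\zeta\le\tfrac12-c'.
$$
Split $U$ at the median of $\zeta$ into a lower half $U_-$ and an upper half $U_+$. With $\varepsilon'=\min\{\varepsilon,c't,c',\eta\}$, define
$$
\begin{aligned}
E_-&=\{(x,x+u)\in S^2:\ p-\varepsilon'<z<p,\ u\in U_-\},\\
E_+&=\{(x,x+u)\in S^2:\ p<z<p+\varepsilon',\ u\in U_+\}.
\end{aligned}
$$
Both sets have measure at least $ca\varepsilon'$. By (3.2), both contain a pair of vertices, except with probability $4e^{-cn\min\{\varepsilon,t\}}$. Let $z_\pm$ and $\zeta_\pm$ be the corresponding coordinates, and let $q$ be feasible.

The first pair is separated by $p$, so $z_-<q\le z_-+\zeta_-<z_++\zeta_+$. The second pair is not separated, which now forces $q\le z_+$. Thus every feasible $q$ is within $\varepsilon$ of $p$, and so is $\hat p_N$. ∎

**Theorems 1.3(a) and 1.4(a).** Let $r^*$ be the relevant critical radius. Condition (1.2) is equivalent to $nt\to\infty$, because
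$$
at\asymp t^{d+1}-s^{d+1},\qquad\frac1{nt}=\frac1{Nt}+\frac1{N^2at},\qquad N^2at\le C(Nt)^2.
$$

Suppose that $nt\to\infty$ and $\limsup s\le r^*$. Then $n\to\infty$. In the flat case, choose $\eta\le\min\{p,1-p,1/4\}$. Consistency follows from part (b) along the indices with $t\le\eta$, and from Lemma 3.2 along the remaining indices.

Conversely, suppose that $nt$ is bounded along a subsequence. By Lemma 3.4(i), the constants $1/4$ and $3/4$ then produce the same data with probability bounded away from zero. No estimator is consistent at both.

Finally, suppose that $s\ge r^*+\delta$ along a subsequence, for some $\delta\in(0,1/4)$. In the curved case, no point within distance $\delta$ of the centre of $S$ belongs to an informative pair. The constant $1/2$ and its perturbation by a sufficiently small central bump therefore produce identical data. In the flat case, no point with $|z-1/2|\le\delta$ belongs to an informative pair, since $\sqrt{k+(1/2+\delta)^2}\le r^*+\delta$. The constants $1/2$ and $1/2+\delta$ therefore produce identical data. ∎

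## 5 Proof of Theorem 1.5

For the upper bounds, we replace feasibility by a local test.

**Lemma 5.1 (Local test).** There is a constant $\gamma\in(0,1)$ with the following property. Let $g\in\mathcal F$, let $Q$ be a cube, let $\varepsilon\in(0,1]$, and put $\theta=\min\{1,t/\varepsilon\}$. There is a test which, for every $f\in\mathcal F$ and with error probability at most $2\exp(-cn\varepsilon\theta^2|Q|)$,

- accepts if $\|g-f\|_Q\le\varepsilon$;
- rejects if $|\{y\in Q:|g(y)-f(y)|\le4\varepsilon\}|\le\gamma|Q|$.

*Proof.* For $x=(y,z)$, let $J(x,x')=0$ unless $y\in Q$ and $x'-x$ is steep. In that case let
$$
J(x,x')=\mathbf 1\{-2\varepsilon<z-g(y)\le\varepsilon\}-\mathbf 1\{\varepsilon<z-g(y)\le4\varepsilon\}.
$$
With $\phi$, $\Delta$ and $h$ evaluated at $\|x-x'\|$, define
$$
W(x,x',A)=\theta J(x,x')\,\frac{\Delta\,(A-\phi)}{\phi(1-\phi)+|\Delta|}\in[-1,1].
$$
Its conditional mean is $\theta Jh$ if $f$ separates the pair, and zero otherwise. In both cases $\mathbb E(A-\phi)^2\le\phi(1-\phi)+|\Delta|$, so its conditional second moment is at most $\theta^2|J|h$. In particular, $\kappa\le2h$.

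Fix $y\in Q$ and a steep $u=(v,\zeta)$ with $\|u\|\le t$ and $y+v\in[0,1]^k$. By (2.1), $f$ separates $x$ and $x+u$ exactly when $z$ lies in an interval $I$ with upper end $f(y)$ and length in $[\|u\|/4,3\|u\|/2]$. For $z\in I$, both points lie in $S$ because $t\le\eta$. We always have $\int|J|\,dz\le6\varepsilon$ and $\int_I|J|\,dz\le6\varepsilon\theta$. Therefore
$$
\iint\kappa\le\nu:=12\varepsilon\theta^2|Q|a.
$$

If $|f(y)-g(y)|\le\varepsilon$, then $I$ misses the upper of the two slabs defining $J$, and $\int_IJ\,dz\ge\min\{\varepsilon,\|u\|/4\}$. If $|f(y)-g(y)|>4\varepsilon$, then $I$ either misses the lower slab or contains the upper one, so $\int_IJ\,dz\le0$.

Take $\gamma=c_1/(48K^2)$. In the first case of the lemma, (1.4) gives
$$
\bar W\ge\theta|Q|\cdot\frac{c_1a}K\cdot\frac{\varepsilon\theta}{4K}=\gamma\nu.
$$
In the second case, $\bar W\le6\gamma\varepsilon\theta^2|Q|a=\gamma\nu/2$. Accept when the statistic (3.1), with $\delta=\gamma/4$, exceeds $3\gamma\nu/4$, and apply Lemma 3.1. ∎

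**Upper bounds.** We show that, for a sufficiently large constant $C_*$ and any $\varepsilon\in(0,1]$,
$$
n\varepsilon^{1+k/\beta}\min\{1,t/\varepsilon\}^2\ge C_*\quad\Longrightarrow\quad\mathcal R_N\le C\varepsilon.\tag{5.1}
$$
Let $w=\varepsilon^{1/\beta}$. Let $C_1=C_\gamma$ be given by Lemmas 2.1(i) and 5.1, and put $C_2=2^\beta C_1+1$. For each dyadic cube $Q$ of side $\ell\ge w$, fix a maximal subset $\mathcal G_Q$ of $\mathcal F$ that is $\varepsilon$-separated in $\|\cdot\|_Q$.

We assign an estimate to each cube, from the largest cubes to the smallest. A cube $Q$ inherits the estimate $g_0$ of its parent, with $g_0\equiv1/2$ for the unit cube. If the test accepts some $g\in\mathcal G_Q$ with $\|g-g_0\|_Q\le C_2\ell^\beta$, then $Q$ takes the first such $g$. Otherwise it keeps $g_0$. The estimator $\tilde f$ is pieced together from the estimates on the smallest cubes.

Fix an element of $\mathcal G_Q$ within $\varepsilon$ of $f$ on $Q$. Call $Q$ *good* if this element is accepted and every $g\in\mathcal G_Q$ with $C_1\ell^\beta\le\|g-f\|_Q\le2C_2\ell^\beta$ is rejected. By Lemmas 2.1 and 5.1,
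$$
\mathbb P_f(Q\text{ is not good})\le4\exp\big((C-cC_*)(\ell/w)^k\big)\le e^{-(\ell/w)^k}.
$$

Suppose that $Q$ is good and $\|g_0-f\|_Q\le C_1(2\ell)^\beta$. The fixed element is then an accepted candidate, and every candidate is within $2C_2\ell^\beta$ of $f$. Hence the new estimate is within $C_1\ell^\beta$ of $f$ on $Q$.

By induction, the error at $y$ is at most $C\varepsilon$ if all cubes containing $y$ are good. Otherwise, let $\ell$ be the side of the largest one that is not good. The error is then at most $C_1(2\ell)^\beta+C_2\sum_{i\ge0}(2^{-i}\ell)^\beta\le C\ell^\beta$. Summing over dyadic $\ell$,
$$
\mathbb E_f|\tilde f(y)-f(y)|\le C\varepsilon+C\sum_{\ell\ge w}\ell^\beta e^{-(\ell/w)^k}\le C\varepsilon.
$$
This proves (5.1).

For part (a), let $\varepsilon$ be a large multiple of $n^{-\beta/(\beta+k)}+(nt^2)^{-\beta/(k-\beta)}$; if this exceeds one, there is nothing to prove. For parts (b) and (c), let $\varepsilon=(C_*/n)^{\beta/(\beta+k)}$, which is at most $t$ when $nt^{1+k/\beta}\ge C_*$.

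For the lower bounds, we compare with the law $\mathbb P_\varnothing$ under which every pair uses $\phi$.

**Lemma 5.2 (Overlap bound).** Suppose that $nt^{1+k/\beta}\le1$. There is an event $\mathcal E$, determined by the locations and of probability at least $1/2$, such that every prior $\pi$ on $\mathcal F$ satisfies
$$
\mathrm{KL}\Big(\int\mathbb P_f(\cdot\mid\mathcal E)\,\pi(df)\ \Big\|\ \mathbb P_\varnothing(\cdot\mid\mathcal E)\Big)\le\log2+\log\mathbb Ee^{CntV}.
$$
Here $V=|\{y:|f(y)-g(y)|\le4\Lambda t\}|$, with $f$ and $g$ drawn independently from $\pi$.

*Proof.* Put $\lambda=Na$ and $q=\beta d/(\beta+k)$. Since $\beta>1$, we have $q>1$. Now $\lambda\le CNt^d\le CNn^{-q}$ and $n\ge N\min\{\lambda,1\}/2$. Hence $\lambda\min\{\lambda,1\}^q\le CN^{1-q}$, and so $\lambda\le CN^{-c}$.

Write $h_{ij}=h(\|X_i-X_j\|)\in[0,1]$, and let
$$
\mathcal E=\Big\{\max_j\sum_{i\ne j}h_{ij}\le H\Big\}.
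$$
Chernoff's bound gives $\mathbb P(\mathcal E^c)\le N(e\lambda/H)^H$, which is at most $1/2$ for a large constant $H$.

Fix $f$ and $g$, and let $D$ be the set of points within vertical distance $2\Lambda t$ of both graphs. Then $|D|\le4\Lambda tV$. Given the locations, the product of the likelihood ratios of $\mathbb P_f$ and $\mathbb P_g$ has $\mathbb P_\varnothing$-expectation
$$
\prod_{\substack{i<j\\ \text{separated by both}}}\Big(1+\frac{\Delta^2}{\phi(1-\phi)}\big(\|X_i-X_j\|\big)\Big)\le\exp\Big(2K\sum_{i<j}h_{ij}\mathbf 1\{X_i\in D\}\Big).
$$
On $\mathcal E$, the last sum equals $\sum_jY_j$, where $Y_j=\min\{H,\sum_{i<j}h_{ij}\mathbf 1\{X_i\in D\}\}$.

Let $m_j$ count the indices $i\le j$ with $X_i\in D$. Since $e^{4Kx}\le1+C'x$ on $[0,H]$,
$$
\mathbb E[e^{4KY_j}\mid X_1,\dots,X_{j-1}]\le e^{C'am_{j-1}}.
$$
Consequently $\mathbb E\exp\sum_j(4KY_j-C'am_{j-1})\le1$. The Cauchy–Schwarz inequality and the bound $\lambda\le C$ give
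$$
\mathbb Ee^{2K\sum_jY_j}\le\big(\mathbb Ee^{C'\lambda m_N}\big)^{1/2}\le\exp\big(N|D|(e^{C'\lambda}-1)\big)\le e^{Cn|D|}.
$$
Dividing by $\mathbb P(\mathcal E)$ and averaging over $f,g$ shows that $1+\chi^2\le2\,\mathbb Ee^{CntV}$ for the two laws in the statement. Finally, $\mathrm{KL}\le\log(1+\chi^2)$. ∎

**Lower bounds.** If $nt^{1+k/\beta}>1$, all the claimed lower bounds follow from (4.4). In part (a), this is because the first term of the rate then dominates. So assume $nt^{1+k/\beta}\le1$.

For integers $0\le j_0\le j_1$, put $\Sigma=\sum_{j=j_0}^{j_1}2^{j(\beta-k)/2}$. We prove that, for a small constant $c_*$,
$$
nt\,2^{-j_1k}+nt^2\Sigma^2\le c_*\quad\Longrightarrow\quad\mathcal R_N\ge c\,2^{-j_0\beta}.\tag{5.2}
$$

*The prior.* Take $m=48\cdot2^{j_0}$ in (4.3). The Varshamov–Gilbert lemma [14, Lemma 2.9] gives a set $\Omega$ of at least $2^{m^k/8}$ binary vectors with pairwise Hamming distances at least $m^k/8$. The corresponding functions $f_\omega$ are at $L^1$ distance at least $c_2m^{-\beta}$ from each other, for a constant $c_2>0$.

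We hide these functions under small random ripples. Let $\Psi$ be smooth, supported in $(-1,1)^k$ and equal to one on $[-\frac12,\frac12]^k$. With independent $U_{ji}$ uniform on $[0,1]$, set
$$
Z(y)=\sum_{j=j_0}^{j_1}\alpha_j\sum_{i\in\mathbb Z^k}U_{ji}\Psi(2^jy-i),\qquad\alpha_j=c_3\,2^{-j\beta}\,\frac{2^{j(\beta-k)/2}}\Sigma.
$$
Since $\sum_j\alpha_j2^{j\beta}=c_3$, a small constant $c_3$ ensures that $\|Z\|_\beta\le1/8$ and $\|Z\|_\infty\le c_2m^{-\beta}/4$. The law $\pi_\omega$ of $f_\omega+Z$ is thus a prior on $\mathcal F$. Its overlap is $V=|\{|Z-Z'|\le4\Lambda t\}|$, where $Z'$ is an independent copy of $Z$.

*Moments of the overlap.* Fix $y_1,\dots,y_l$. For a further point $y$, let $j(y)$ be the least $j\in[j_0,j_1]$ with $2^{1-j}\le\min_{i\le l}\|y-y_i\|_\infty$, if there is one. Some coefficient of level $j(y)$ enters $Z(y)$ with factor $\alpha_{j(y)}$ and enters none of the $Z(y_i)$. Given $Z'$ and all other coefficients, the event $|Z(y)-Z'(y)|\le4\Lambda t$ therefore has probability at most $Ct/\alpha_{j(y)}$.

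For $j>j_0$, the set $\{j(y)=j\}$ has measure at most $Cl2^{-jk}$. The set where $j(y)$ is undefined has measure at most $Cl2^{-j_1k}$. Integrating over $y$, and then over $y_1,\dots,y_l$, gives
$$
\mathbb EV^{l+1}\le\Gamma\,(2^{j_0k}+l)\,\mathbb EV^l,
$$
where
$$
\Gamma=C\Big(2^{-j_1k}+\sum_{j=j_0}^{j_1}\frac{2^{-jk}t}{\alpha_j}\Big)\le C\big(2^{-j_1k}+t\Sigma^2\big).
$$
By the binomial series, $\mathbb Ee^{xV}\le(1-x\Gamma)^{-2^{j_0k}}$ for $0\le x<1/\Gamma$. For small $c_*$, the hypothesis of (5.2) gives $Cnt\,\Gamma\le1/2$. The divergence in Lemma 5.2 is then at most $(1+2^{j_0k})\log2$ for every $\pi_\omega$.

*Conclusion.* We use Fano's inequality in the following form. If each of $m'$ laws has divergence at most $\kappa_0$ from a common law, then any rule for identifying a uniformly chosen one errs with probability at least $1-(\kappa_0+\log2)/\log m'$. Here, conditionally on $\mathcal E$, any rule for identifying $\omega$ errs with probability at least
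$$
1-\frac{8(2+2^{j_0k})}{m^k}\ge\frac12.
$$
An estimate within $L^1$ distance less than $c_2m^{-\beta}/4$ of $f_\omega+Z$ identifies $\omega$. As $\mathbb P(\mathcal E)\ge1/2$, this proves (5.2).

It remains to choose the levels. If $\beta<k$, then $\Sigma^2\le C2^{-j_0(k-\beta)}$. Take the least $j_0\ge0$ with $Cnt^22^{-j_0(k-\beta)}\le c_*/2$, and then take $j_1$ large. This gives $\mathcal R_N\ge c\min\{1,(nt^2)^{-\beta/(k-\beta)}\}$, which together with (4.4) proves (a).

If $\beta\ge k$, take $j_0=0$ and $j_1=\lceil\beta^{-1}\log_2(1/t)\rceil$. The left side of the hypothesis of (5.2) is at most $Cnt^{1+k/\beta}$ when $\beta>k$, and at most $Cnt^2\log^2(1/t)$ when $\beta=k$. This proves (b) and (c). ∎

## 6 Consequences and outlook

We record two consequences for the noiseless model. The first covers hyperplanes of unknown orientation that belong to $\mathcal F$.

**Corollary 6.1 (Polynomial boundaries).** Let $s\le\sqrt d/2-\eta$, and let $f\in\mathcal F$ be a polynomial of degree at most $m$. If $\hat f_N\in\mathcal F$ is a feasible polynomial of degree at most $m$, then for all $\varepsilon>0$,
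$$
\mathbb P_f(\|\hat f_N-f\|_\infty>\varepsilon)\le C_me^{-c_mn\min\{\varepsilon,t\}}.
$$

*Proof.* A polynomial $P$ of degree at most $m$ has Lipschitz constant at most $C_m\|P\|_\infty$. So there is a fixed finite partition of $[0,1]^k$ into cubes such that, on one of them, $P$ has constant sign and $|P|\ge\|P\|_\infty/2$. Apply Lemma 3.3 to the layers of thickness $\min\{\varepsilon/2,\delta_0t\}$ directly above and below $f$ over each cube. ∎

**Corollary 6.2 (Unknown radii).** There is an estimator that uses neither $R_N$ nor $R_N'$ and has risk at most $C\rho$ on $\mathcal F$ whenever $t\le\eta$.

*Proof.* Divide the shell into three concentric shells of equal volume. Each has outer radius at least $t/2$. By Lemma 3.3(i) and (3.2), with probability at least $1-Ce^{-cnt}$, each contains the displacement of a separated pair of vertices and that of a pair lying in $\{z<\eta\}$. Of these two pairs, one is an edge and the other is not.

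On this event, the length $\hat s$ of the shortest non-edge falls in the inner shell, and the length $\hat t$ of the longest edge falls in the outer shell. All pairs with length in $[\hat s,\hat t]$ are therefore informative. One of them lies in $\{z<\eta\}$ and is known not to be separated, so it reveals which edge status indicates separation.

Choose an element of $\mathcal F$ that fits these pairs, and output $1/2$ if the procedure fails. On the event above, the output is feasible for the model defined by the middle shell. The bound (4.2) holds for all feasible boundaries simultaneously, so the risk is at most $C\rho+Ce^{-cnt}\le C\rho$. ∎

Several questions remain.

**Radii near the critical value.** The consistency criteria cover all radii, but our rates require $s$ to stay a fixed distance below the critical radius. We have not determined how the rate deteriorates as $s$ approaches it.

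**Borderline smoothness under noise.** Theorem 1.5(c) leaves a gap of a factor $\log^2(1/t)$. The Lipschitz case $\beta=1$ is excluded from that theorem because Lemma 5.2 uses $\beta>1$, although the upper bound (5.1) still holds there.

**Adaptation and computation.** Our estimators for curved boundaries use the class $\mathcal F$, and we make no claim about their running time. It would be useful to attain the same rates in polynomial time without knowing $\beta$.

## References

[1] E. Abbe, F. Baccelli and A. Sankararaman, Community detection on Euclidean random graphs, *Inf. Inference* 10 (2021), 109–160.

[2] T. Ameen and N. Maitra, Estimating community boundaries in geometric random graphs, arXiv:2608.12054 (2026).

[3] E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni, Searching for a trail of evidence in a maze, *Ann. Statist.* 36 (2008), 1726–1757.

[4] E. Arias-Castro, D. L. Donoho and X. Huo, Adaptive multiscale detection of filamentary structures in a background of uniform random points, *Ann. Statist.* 34 (2006), 326–349.

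[5] E. Arias-Castro, B. Efros and O. Levi, Networks of polynomial pieces with application to the analysis of point clouds and images, arXiv:0709.0258 (2007).

[6] I. Benjamini, R. Pemantle and Y. Peres, Unpredictable paths and percolation, *Ann. Probab.* 26 (1998), 1198–1211.

[7] S. M. Berman, Local nondeterminism and local times of Gaussian processes, *Indiana Univ. Math. J.* 23 (1973), 69–94.

[8] O. Catoni, Challenging the empirical mean and empirical variance: a deviation study, *Ann. Inst. Henri Poincaré Probab. Stat.* 48 (2012), 1148–1185.

[9] J. Gaudio and A. Jin, Exact recovery in the geometric hidden community model, arXiv:2601.17591 (2026).

[10] A. N. Kolmogorov and V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, *Uspekhi Mat. Nauk* 14 (1959), no. 2, 3–86.

[11] A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction*, Springer, 1993.

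[12] D. Krieg and M. Sonnleitner, Random points are optimal for the approximation of Sobolev functions, arXiv:2009.11275 (2020).

[13] E. Mammen and A. B. Tsybakov, Asymptotical minimax recovery of sets with smooth boundaries, *Ann. Statist.* 23 (1995), 502–524.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[15] H. Waida and T. Kanamori, Statistical learnability of smooth boundaries via pairwise binary classification with deep ReLU networks, arXiv:2501.07571 (2025).
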